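# A Fourth-Root Law for Deterministic Matrix-Free Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many products with the Gibbs kernel a deterministic algorithm needs to solve an $n\times n$ entropic optimal transport problem. For costs in $[0,1]$, regularization $\eta\le 1/(C\log n)$ and marginal error $\delta\le1/10$, the worst-case number is

$$\min\Big\{\,n,\ \ \eta^{-1}+\min\big\{(\eta\delta)^{-1/2},\ (n/\eta)^{1/4}\big\}\Big\},$$

up to a factor $n^{o(1)}\log^{O(1)}(1/\delta)$. Arithmetic is exact, and only kernel products are counted. In particular, when also $\eta\ge n^{-1/3}$, about $(n/\eta)^{1/4}$ products are necessary and sufficient for high accuracy. The upper bound is attained by a sparse-plus-low-rank quasi-Newton method that learns both parts of its Hessian model from products. The lower bound holds for every deterministic algorithm that accesses the kernel only through products.

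## 1. Introduction

Optimal transport (OT) goes back to Monge's question of how to carry one distribution of mass onto another most cheaply. Given positive probability vectors $a,b\in\mathbb R^n$ and a cost matrix $M\in[0,1]^{n\times n}$, its entropic version is

$$\min_{T\mathbf 1=a,\ T^T\mathbf 1=b}\ \langle T,M\rangle+\eta\sum_{ij}T_{ij}(\log T_{ij}-1).$$

The solution is a diagonal scaling of the kernel $K_{ij}=e^{-M_{ij}/\eta}$. The computational task is to find positive vectors $u,v$ for which $T=\mathrm{diag}(u)K\,\mathrm{diag}(v)$ has *marginal error* $\|T\mathbf 1-a\|_1+\|T^T\mathbf 1-b\|_1\le\delta$.

The sparse-plus-low-rank (SPLR) method of Wang & Qiu (2025) seeks Newton-like convergence from iterations that cost about as much as Sinkhorn iterations. This raises two questions. How few operations of Sinkhorn's kind can possibly suffice? And does a sparse-plus-low-rank Hessian model attain that number?

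We answer both for deterministic matrix-free methods. A *query* submits any $u,v\in\mathbb R^n$ and receives $Kv$ and $K^Tu$ exactly. The algorithm knows $a,b,\eta,\delta$, and computation between queries is free. Let $Q(n,\eta,\delta)$ be the least number of queries with which a deterministic algorithm reaches marginal error $\delta$ on every instance.

**Theorem 1.1.** *There are absolute constants $C,C_0,c>0$ with the following property. Let $n\ge4$, $0<\delta\le1/10$ and $R=1/\eta\ge1$, and put*

$$\Lambda=\min\Big\{n,\ R+\min\big\{\sqrt{R/\delta},\ (nR)^{1/4}\big\}\Big\}.$$

*(a) $Q(n,\eta,\delta)\le\Lambda\cdot e^{C\sqrt{\log n\log\log n}}\log^C(1/\delta)$.*

*(b) If $R\ge C_0\log n$, then $Q(n,\eta,\delta)\ge c\Lambda/\log n$, even for uniform marginals.*

For $n^{-O(1)}\le\delta\le n^{-1/2}$, the theorem gives three regimes.

| Regularization | Queries, up to $n^{o(1)}$ |
|---|---|
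| $C_0\log n\le1/\eta\le n^{1/3}$ | $(n/\eta)^{1/4}$ |
| $n^{1/3}\le1/\eta\le n$ | $1/\eta$ |
| $1/\eta\ge n$ | $n$ |

The fourth root is the main contribution. Take $1/\eta=C_0\log n$ and $\delta=n^{-3}$. Then Sinkhorn, L-BFGS and Newton–CG with their usual diagonal scalings need $\Omega(n)$ queries (Corollary 4.3), while the optimum is $n^{1/4+o(1)}$.

The exponent comes from a trade-off. With about $q$ queries we build a Hessian model of condition number about $n/q^2$, which is sparse apart from about $q$ directions. An accelerated method then takes about $R+\sqrt{nR}/q$ steps, and we balance the two costs. The same square appears in the lower bound: an adversary can hide $L$ layers of the kernel from about $L$ queries while splitting only about $L^2$ indices between layers.

## 2. Background and Related Work

**Notation.** Put $N=2n$. For a symmetric nonnegative $N\times N$ matrix $w$, let $|w|=\sum_{ij}w_{ij}$, and define its Laplacian by $x^T\mathcal L(w)x=\frac12\sum_{ij}w_{ij}(x_i-x_j)^2$. The symbols $\le$ and $\circ$ act entrywise, $\preceq$ compares quadratic forms, and $\|x\|_A^2=x^TAx$. The sum of the $q$ largest entries of $\nu$ is $\mathrm{top}_q(\nu)$. The notation $O^*$ hides a factor $e^{O(\sqrt{\log n\log\log n})}\log^{O(1)}(1/\delta)$.

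We use the lemma of Johnson & Lindenstrauss (1984) in this form: any $N$ points of a Euclidean space can be mapped into $\mathbb R^{O(\log N)}$ so that every squared distance is multiplied by a factor in $[1,2]$.

**The Dual Problem.** For $x\in\mathbb R^N$, put

$$T_{ij}(x)=K_{ij}e^{x_i-x_{n+j}},\qquad f(x)=\sum_{ij}T_{ij}(x)-\sum_ia_ix_i+\sum_jb_jx_{n+j}.$$

The function $f$ is convex and attains its minimum, and $\|\nabla f(x)\|_1$ is the marginal error. We view $T_{ij}$ as the weight of the edge $e=\{i,n+j\}$, so that $\nabla^2f(x)=\mathcal L(T(x))$. A gradient costs one query, and two gradients simulate any query. Thus $Q$ is also the gradient complexity of $f$, up to a factor of two.

A *Sinkhorn sweep* normalizes the rows and then the columns. It does not increase the marginal error, because each half-step changes $T$ in $\ell_1$ by exactly the error that it removes. After a sweep, $T$ has mass one and some minimizer $x^*$ satisfies

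$$\|x-x^*\|_\infty\le R.\tag{1}$$

Indeed, $x_i-\log a_i$ and $x_i^*-\log a_i$ each vary by at most $R$ over the rows. Adding a constant to $x^*$ gives (1) on the rows, and the column update is nonexpansive in $\ell_\infty$.

**Sparsification Schemes.** Tang et al. (2024) and Tang & Qiu (2024) drop small Hessian entries. Wang & Qiu (2025) also retain one full row and column, and add a rank-two secant correction. These methods read individual entries of $T$, so our lower bounds do not apply to them. Their retained row and column suggested the hubs of Section 3.1. Jambulapati et al. (2023) give randomized algorithms that recover Laplacian preconditioners from products.

**Computational Entropic OT.** Sinkhorn needs $\tilde O(R/\delta)$ iterations (Dvurechensky et al., 2018); see He (2026) and Chen & Xu (2026) for recent analyses and accelerations. Jambulapati et al. (2022) obtain $\tilde O(\sqrt{R/\delta})$ iterations for objective error $\delta=O(\eta)$, so that term of our upper bound is essentially theirs. Box-constrained Newton methods reach high accuracy in $\tilde O(R)$ steps (Cohen et al., 2017), and flow algorithms take almost-linear time (Chen et al., 2022). Both use the explicit matrix, which costs $n$ queries to read. We know of no earlier deterministic worst-case bound of $o(n)$ queries at error $n^{-3}$ with $R\ge C_0\log n$.

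**Matrix-Free Computation.** In many applications the kernel is applied by convolution and never stored (Solomon et al., 2015). For general linear systems, a number of products proportional to the dimension can be necessary (Braverman et al., 2020; see also Dereziński et al., 2026). Our algorithm does better by using the nonnegativity of $K$.

**Borrowed Techniques.** Section 3.1 uses expander sketches (Berinde et al., 2008), the entropy argument for smoothness of random walks (Benjamini et al., 2015), and recursion on leftover edges (Spielman & Teng, 2011). Determinant potentials are standard for quasi-Newton updates (Rodomanov & Nesterov, 2022). Section 3.3 adapts area convexity (Sherman, 2017) and accumulating regularizers (Allen-Zhu, 2018). Section 4 uses resisting oracles (Nemirovski & Yudin, 1983) and rounding at a vertex of a polytope (Beck & Fiala, 1981).

## 3. The Proposed Algorithm

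The algorithm has three parts. We first learn a sparse model of the Hessian, then correct it by low-rank terms when needed, and finally use it as the metric of an accelerated iteration.

### 3.1. Sparsifying the Hessian from Products

We start with a single step, which handles all but an $\varepsilon$ fraction of the edge weight. It follows a short random walk and repeatedly halves a set of possible destinations, called *hubs*, until at most $q^2$ remain. Most vertices either reveal some of their hubs, or spread so evenly over the last hubs that together they can hide only $O(q)$ slow directions.

**Theorem 3.1.** *Let $w\ne0$ be symmetric and nonnegative, let $1\le q\le\sqrt N$ be an integer, and let $0<\varepsilon<1$. There is $\Gamma=(\varepsilon^{-1}\log N)^{O(1)}$ such that $\Gamma q$ products with $w$ deterministically yield:*

- *a Laplacian $B$ with at most $\Gamma Nq$ nonzeros, and a diagonal matrix $D\succeq0$;*
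- *a symmetric matrix $Y$ of rank $O(\log N)$ with entries in $[0,18]$;*
- *a routine that applies a matrix $J\succeq0$ using $\Gamma$ products with $w$.*

*They have the following properties.*

*(i) $w\le w^\circ+w\circ Y$ for some symmetric $w^\circ\ge0$ with $\mathcal L(w^\circ)\preceq8(B+D)$, and $|w\circ Y|\le\varepsilon|w|$.*

*(ii) $B+J\preceq\Gamma(N/q^2)\mathcal L(w)$ and $\mathrm{tr}(B+D)\le3|w|$.*

*(iii) $J\preceq2D$, and $J\succeq D/8$ on a subspace of codimension at most $2q$.*

*Proof.* Scale so that $|w|=1$. Put $\mu=w\mathbf 1$, and ignore vertices with $\mu_i=0$. Let

$$d=\lceil\log_2(2N/q^2)\rceil,\qquad\zeta=\frac{\varepsilon}{112d^3},\qquad t=\Big\lceil8\log N\Big(\frac{192(d+1)}{\zeta\varepsilon}\Big)^2\Big\rceil,$$

$$W=\tfrac12\big(I+\mathrm{diag}(\mu)^{-1}w\big),\qquad P=\frac1t\sum_{r=0}^{t-1}W^r,\qquad\omega(X)=\mu(X)+\frac{|X|}N.$$

Take the sign family $\Sigma$ and the decoder $\mathrm{Dec}$ from Lemma A.2, and run Algorithm 1.

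> **Algorithm 1** Hub selection
>
> Let $X_0$ contain all vertices, and call every vertex *active*. For $s=0,\dots,d$:
>
> 1. Define $\nu_i^s(k)=2^sP_{ik}\mathbf 1[k\in X_s]$. Compute $b_i^s=\mathrm{Dec}(\nu_i^s)$ for every vertex $i$.
> 2. An active vertex with $\|b_i^s\|_1\ge\zeta$ becomes *captured*. Stop if $s=d$.
> 3. Choose $\sigma\in\Sigma$ minimizing $\sum_{i\text{ active}}\mu_i\langle\sigma,\nu_i^s\rangle^2$. An active vertex with $|\langle\sigma,\nu_i^s\rangle|>1/(2d)$ becomes *lost*.
> 4. Split $X_s$ by the sign of $\sigma$. Let $X_{s+1}$ be the part with smaller $\omega$.
>
> Vertices still active at the end are *flat*.

One product with $P$ evaluates a given linear functional on $\nu_i^s$ for all $i$ at once. So the algorithm uses at most $\Gamma q$ products. Also $\omega(X_s)\le2^{1-s}$, and hence $|X_d|\le q^2$.

*Few vertices are lost.* Since $\|\nu_i^{s+1}\|_1=\|\nu_i^s\|_1\pm\langle\sigma,\nu_i^s\rangle$, an active vertex has $\|\nu_i^s\|_1\in[\frac12,\frac32]$. If it is still active after step 2, Lemma A.2 gives

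$$\mathrm{top}_q(\nu_i^s)\le3\zeta.\tag{2}$$

The average of $\langle\sigma,\nu_i^s\rangle^2$ over $\Sigma$ is then at most $\|\nu_i^s\|_2^2+\zeta\|\nu_i^s\|_1^2\le7\zeta$. By Markov's inequality, the lost vertices have total $\mu$-mass at most $28d^3\zeta=\varepsilon/4$.

*The matrices.* Let $\Phi_i$ be the Euclidean projection of the vector $\big(\sqrt{b_i^s(k)/\zeta}\big)_{s,k}$ onto the unit ball. A captured vertex has $\|\Phi_i\|_2=1$. Let $\hat\Phi_i$ be the Johnson–Lindenstrauss images, and define

$$E_i(x)=\sum_{s,k}\Phi_i(s,k)^2(x_i-x_k)^2,\qquad x^TBx=\sum_i\mu_iE_i(x),\qquad x^TDx=\sum_{i\text{ flat}}\mu_ix_i^2,$$

$$x^TJx=\min_z\sum_{i\text{ flat}}\sum_k\mu_i\nu_i^d(k)(x_i-z_k)^2,$$

$$Y_{ij}=4\|\hat\Phi_i-\hat\Phi_j\|_2^2+\mathbf 1[i\text{ lost}]+\mathbf 1[j\text{ lost}].$$

The bounds on sparsity, trace, rank and entries follow from these formulas, Lemma A.2 and $\|\Phi_i-\Phi_j\|_2^2\le2$. The minimizing $z_k$ is a weighted mean of the $x_i$. Thus $J$ can be applied with $O(1)$ products with $P$ and $P^T=\mathrm{diag}(\mu)P\,\mathrm{diag}(\mu)^{-1}$.

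*Proof of (i).* Let $w^\circ$ be the restriction of $w$ to the pairs with no lost endpoint and $\|\Phi_i-\Phi_j\|_2^2\le\frac14$. All other pairs have $Y_{ij}\ge1$, so $w\le w^\circ+w\circ Y$.

Pairs of flat vertices contribute at most $2D$ to $\mathcal L(w^\circ)$. Every other pair in $w^\circ$ has a captured endpoint, say $i$. Then

$$\sum_{s,k}\min\{\Phi_i(s,k),\Phi_j(s,k)\}^2\ge\tfrac12\|\Phi_i\|_2^2-\|\Phi_i-\Phi_j\|_2^2\ge\tfrac14.$$

Summing $(x_i-x_j)^2\le2(x_i-x_k)^2+2(x_j-x_k)^2$ with these weights gives $(x_i-x_j)^2\le8(E_i(x)+E_j(x))$. So these pairs contribute at most $8B$.

Projection is nonexpansive and $\mathrm{Dec}$ is $6$-Lipschitz, so $\|\Phi_i-\Phi_j\|_2^2\le(6/\zeta)\sum_s\|\nu_i^s-\nu_j^s\|_1$. Lemma A.1(b) now gives

$$|w\circ Y|\le\frac{48}\zeta\sum_{s=0}^d2^s\omega(X_s)\sqrt{\frac{8\log N}t}+\frac\varepsilon2\le\varepsilon.$$

*Proof of (ii).* We have $\Phi_i(s,k)^2\le2^sP_{ik}/\zeta$, and we may take $z=x$ in the definition of $J$. Lemma A.1(a) gives $B+J\preceq(3t/\zeta)2^d\mathcal L(w)$, and $2^d\le4N/q^2$.

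*Proof of (iii).* Taking $z=0$ gives $J\preceq2D$. For the lower bound, form the matrix with entries $\mu_i\nu_i^d(k)$ over flat $i$, and delete the $q$ largest entries of each row. Call the result $F$. Let $r_i$ and $c_k$ be its row and column sums, omitting zero columns. By (2), $r_i\ge\mu_i/4$ and $F_{ik}\le3\zeta\mu_i/q\le r_i/q$. Hence $\bar F_{ik}=F_{ik}/\sqrt{r_ic_k}$ satisfies

$$\|\bar F\|_{\mathrm F}^2\le\frac1q\sum_k\sum_i\frac{F_{ik}}{c_k}\le\frac{|X_d|}q\le q.$$

With $y_i=\sqrt{r_i}\,x_i$, we have

$$x^TJx\ge\min_z\sum_{i,k}F_{ik}(x_i-z_k)^2=y^T(I-\bar F\bar F^T)y.$$

At most $2q$ eigenvalues of $\bar F\bar F^T$ exceed $\frac12$. When $y$ is orthogonal to their eigenvectors, the right side is at least $\frac12\|y\|_2^2\ge\frac18x^TDx$. □

We now apply this step repeatedly. From here on, $\lambda=\delta/N$.

**Theorem 3.2.** *Let $H=\mathcal L(w)$ with $|w|\le2$, and let $1\le q\le\sqrt N$. With $O^*(q)$ products with $w$, one can deterministically compute a matrix $S$ with $O^*(Nq)$ nonzeros, a number $c_*\in(0,1)$ with $1/c_*=O^*(1)$, and a routine that applies a symmetric matrix $A$ using $O^*(1)$ products, such that*

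$$H+\lambda I\preceq A\preceq O^*(N/q^2)\,H+\lambda I.\tag{3}$$

*Moreover, $A\preceq S\preceq O^*(1)I$, and $A\succeq c_*S$ on a subspace of codimension $O^*(q)$.*

*Proof.* Fix $\varepsilon=e^{-\sqrt{\log N\log\log N}}$. We work in rounds. Let $S_j$ be the sum of all matrices $B+D$ produced in the first $j$ rounds, and let $\lambda_j=2^{1-j}$. We maintain the existence of symmetric $w',w''\ge0$ with

$$w\le w'+w'',\qquad\mathcal L(w')\preceq9jS_j,\qquad|w''|\le\lambda_j.\tag{4}$$

For $j=0$, take $w'=0$ and $w''=w$.

Assume (4). View $S_j$ as a graph in which the terms from the matrices $D$ are edges to an extra vertex $0$, with $x_0=0$. Form the connected components of the edges of weight at least $N\lambda_j$. If $i,k$ lie in one component, Cauchy–Schwarz along a path gives $(x_i-x_k)^2\le x^TS_jx/\lambda_j$. So the part of $w''$ inside components has Laplacian at most $S_j$, and we move it to $w'$.

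For a component not containing $0$, testing (4) on its indicator vector bounds the $w$-weight leaving it by $(9jN^3+1)\lambda_j$. The Johnson–Lindenstrauss lemma gives a symmetric matrix $Y_0$ of rank $O(\log N)$ that vanishes inside components and lies in $[1,2]$ between them. Thus $w_0=w\circ Y_0$ dominates $w$ between components, and $|w_0|=O((j+1)N^4\lambda_j)$.

Apply Theorem 3.1 to $w_0$, then to $w_1=w_0\circ Y$, and so on, until $|w_\ell|\le\lambda_{j+1}$. This takes

$$\ell=O\Big(1+\frac{\log((j+1)N)}{\log(1/\varepsilon)}\Big)$$

steps. Adding all the matrices $w^\circ$ to $w'$ and taking $w''=w_\ell$ gives (4) for $j+1$.

Each matrix $w_l$ in this round is at most $2\cdot18^\ell w$ entrywise. Since $w\circ(yz^T)=\mathrm{diag}(y)\,w\,\mathrm{diag}(z)$, a product with $w_l$ costs $O(\log N)^{\ell+1}$ products with $w$. Both factors, and also $\Gamma$, are $O^*(1)$ for $j=O(\log(1/\lambda))$.

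Stop at the first $j$ with $\lambda_j\le\lambda$. Then (4) gives $H\preceq9jS_j+\lambda I$. Summing over all applications of Theorem 3.1, set

$$A=H+\sum(B+J)+\lambda I,\qquad S=(9j+2)(S_j+\lambda I),\qquad c_*=\frac1{8(9j+2)}.$$

Property (ii) gives (3) and the bound on $\|S\|$. Property (iii) gives $A\preceq S$. It also gives $A\succeq c_*S$ on the intersection of the subspaces in (iii). □

### 3.2. Low-Rank Terms

The sparse matrix $S$ may greatly overestimate $A$ in $O^*(q)$ unknown directions. We correct these by symmetric rank-one secant updates as we meet them, and keep the corrections for later use.

**Theorem 3.3.** *Let $A,S$ be as in Theorem 3.2. Consider $m$ problems, given one after another, of the form*

$$\min_{\|z\|_\infty\le r}\ z^TAz+\varphi(z),\tag{5}$$

*where each $\varphi:\mathbb R^N\to\mathbb R$ is a known convex function. If $r,1/\epsilon\le(n/\delta)^{O(1)}$, then all of them can be solved to additive error $\epsilon$ with $O^*(q+m)$ products in total.*

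*Proof.* Maintain an explicit matrix $U$ with $A\preceq U\preceq S$, starting from $U=S$. From a feasible point $z$, compute

$$z^+=\operatorname*{argmin}_{\|y\|_\infty\le r}\ 2\langle Az,y\rangle+\|y-z\|_U^2+\varphi(y),\qquad s=z^+-z.$$

If $s^TAs<\frac12c_*\,s^TUs$, replace $U$ by

$$U-\frac{vv^T}{s^Tv},\qquad v=(U-A)s.\tag{6}$$

In either case, continue from $z^+$. Cauchy–Schwarz for the form $U-A$ shows that (6) preserves $U\succeq A$.

An update multiplies $\det U$ by

$$1-\frac{v^TU^{-1}v}{s^Tv}\le1-\frac{s^Tv}{s^TUs}=\frac{s^TAs}{s^TUs}<\frac{c_*}2.$$

After $j$ updates, at most $j$ eigenvalues of $S^{-1}U$ differ from one. Since $U\succeq A$, at most $k=O^*(q)$ of them lie below $c_*$, and all are at least $\lambda/\|S\|$. Therefore $c_*^j(\lambda/\|S\|)^k\le(c_*/2)^j$. So there are $O^*(q)$ updates over all problems together.

If a step $s$ causes no update, nonexpansiveness of the proximal map shows that the next step $s'$ satisfies

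$$\|s'\|_U^2\le\|(I-U^{-1}A)s\|_U^2\le s^T(U-A)s\le(1-c_*/2)\|s\|_U^2.$$

The vector $2(A-U)s$ is a subgradient of the constrained objective at $z^+$. Hence the error at $z^+$ is at most $4r\sqrt{N\|S\|}\,\|s\|_U$. Thus $O^*(1)$ consecutive steps without an update solve the current problem. Each step costs $O^*(1)$ products. □

Every model $U$ is therefore the sparse matrix $S$ plus a term of rank $O^*(q)$.

### 3.3. The Matrix-Free SPLR Algorithm

Fix a base point $x^0$, and write $p=T(x^0)$ and $H=\mathcal L(p)$. The Hessian changes as we move away from $x^0$. We track the change with

$$h_i(y)=\sum_{e\ni i}\big(\sqrt{T_e(y)}-\sqrt{p_e}\big)^2,\qquad\mathcal D(y)=f(y)-f(x^0)-\langle\nabla f(x^0),y-x^0\rangle.$$

Since $\sqrt{T_e(y)p_e}=T_e((y+x^0)/2)$, the vector $h(y)$ and the gradient of any linear combination of the $h_i$ cost $O(1)$ queries.

With $s_e=\log(T_e(y)/p_e)$, we have $\mathcal D(y)=\sum_ep_e(e^{s_e}-1-s_e)$. The inequalities $(e^{s/2}-1)^2\le e^s-1-s$ and $T_e\le2p_e+2(\sqrt{T_e}-\sqrt{p_e})^2$ give

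$$\|h(y)\|_1\le2\mathcal D(y),\qquad\mathcal L(T(y))\preceq2H+4\,\mathrm{diag}(h(y)).\tag{7}$$

**Theorem 3.4.** *Let $A\succeq H$, and let $F=f+\psi$ with $\psi:\mathbb R^N\to\mathbb R$ known and convex. Suppose that the box $\|y-y_0\|_\infty\le r$ contains a minimizer $y^*$ of $F$, and that $\mathcal D(y)\le F(y)-F(y^*)+\rho$ on this box. Let $0<\theta\le\min\{\frac12,\frac1{300r}\}$ and $\beta=32\theta^2$. With $O(1/\theta)$ queries and $O(1/\theta)$ solutions of problems (5) to error $\epsilon/\beta$, one finds $y$ in the box with $F(y)\le F(y_0)$ and*

$$F(y)-F(y^*)\le\tfrac14\big(F(y_0)-F(y^*)\big)+O\big(\theta^2\|y^*-y_0\|_A^2+\theta^2r^2\rho+\epsilon/\theta\big).$$

*Proof.* Translate coordinates so that $y_0=0$, and call the box $\mathcal B$. Define

$$\Omega(y,z)=\beta\Big(z^TAz+\sum_ih_i(y)z_i^2\Big),\qquad G(y,z)=f(y)-\Omega(y,z).$$

Starting from the function $\ell_0=0$, iterate

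$$\begin{aligned}
z_t&\approx\operatorname*{argmin}_{\mathcal B}\ \ell_t+\Omega(y_t,\cdot),&\bar y_t&=(1-\theta)y_t+\theta z_t,\\
g_t&=\nabla_yG(\bar y_t,z_t),&\ell_{t+1}&=\ell_t+\theta\big(\langle g_t,\cdot\rangle+\psi\big),\\
z_t'&\approx\operatorname*{argmin}_{\mathcal B}\ \ell_{t+1}+\Omega(y_t,\cdot),&y_{t+1}&=(1-\theta)y_t+\theta z_t'.
\end{aligned}$$

Both minimizations are carried out to error $\epsilon$. After division by $\beta$, they have the form (5).

Let $V_t=\max_{z\in\mathcal B}[G(y_t,z)-\ell_t(z)]$. Fix $t$ and $z\in\mathcal B$. Write $\Omega(\cdot)=\Omega(y_t,\cdot)$, $\Delta=z_t'-z_t$ and $H_t=\mathcal L(T(y_t))$. We make three estimates.

First, by strong convexity, an $\epsilon$-minimizer $\hat z$ of either subproblem satisfies $\mathrm{obj}(z)\ge\mathrm{obj}(\hat z)+\frac12\Omega(z-\hat z)-2\epsilon$. Using this for both subproblems gives

$$G(y_t,z)-\ell_{t+1}(z)\le V_t-\theta\big(\langle g_t,z_t'\rangle+\psi(z_t')\big)-\tfrac12\Omega(\Delta)-\tfrac12\Omega(z-z_t')+4\epsilon.\tag{8}$$

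Second, an edge $e=\{i,k\}$ contributes $p_e[e^s-\alpha(e^{s/2}-1)^2]$ to $G(\cdot,z_t)$, where $s=s_e$ and $\alpha=\beta(z_{t,i}^2+z_{t,k}^2)\le\frac12$. The second derivative in $s$ lies between $T_e/2$ and $T_e+p_e$. In particular, $G(\cdot,z_t)$ is convex.

The points $\bar y_t$ and $y_{t+1}$ are within $2\theta r\le1/150$ of $y_t$ in $\ell_\infty$. On the triangle spanned by these three points, the Hessian of $G(\cdot,z_t)$ therefore lies between $H_t/4$ and $2H_t+H$. By (7), the latter form is at most $8\Omega/\beta$. Expand at $\bar y_t$, write $y_{t+1}-\bar y_t=\theta\Delta=(1-\theta)(y_t-\bar y_t)+\theta(z_t'-\bar y_t)$, and compare the tangent plane with the values at $y_t$ and $y^*$. This gives

$$\begin{aligned}G(y_{t+1},z_t)-G(y_t,z_t)\le{}&\theta\big[G(y^*,z_t)-G(y_t,z_t)+\langle g_t,z_t'-y^*\rangle\big]\\&+\tfrac18\Omega(\Delta)-\tfrac1{16}\|\bar y_t-y_t\|_{H_t}^2.\end{aligned}\tag{9}$$

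Third, put $k_i=\sum_{e\ni i}(\sqrt{T_e(y_{t+1})}-\sqrt{T_e(y_t)})^2$. The triangle inequality gives $|h_i(y_{t+1})-h_i(y_t)|\le2\sqrt{h_i(y_t)k_i}+k_i$. Also, by (7),

$$\sum_ik_i\le2\|y_{t+1}-y_t\|_{H_t}^2\le4\|\bar y_t-y_t\|_{H_t}^2+\frac{16\theta^2}\beta\Omega(\Delta).$$

Since $|z_{t,i}^2-z_i^2|\le\min\{2r|z_{t,i}-z_i|,r^2\}$, Young's inequality and $\theta r\le1/300$ give

$$\begin{aligned}\beta\sum_i\big(h_i(y_{t+1})-h_i(y_t)\big)(z_{t,i}^2-z_i^2)&\le\tfrac18\Omega(z-z_t)+33\beta r^2\sum_ik_i\\&\le\tfrac14\Omega(z-z_t')+\tfrac38\Omega(\Delta)+\tfrac1{16}\|\bar y_t-y_t\|_{H_t}^2.\end{aligned}\tag{10}$$

The left sides of (8), (9) and (10) add up to $G(y_{t+1},z)-\ell_{t+1}(z)$. Maximizing over $z$ yields

$$V_{t+1}\le V_t+\theta\big[G(y^*,z_t)-G(y_t,z_t)-\langle g_t,y^*\rangle-\psi(z_t')\big]+4\epsilon.$$

Let $\mathcal E_t=V_t+\ell_t(y^*)+\psi(y_t)$ and $e_t=F(y_t)-F(y^*)$. By (7) and the hypothesis on $\mathcal D$, we have $\beta r^2\|h(y_t)\|_1\le\frac12e_t+2\beta r^2\rho$. Using convexity of $\psi$,

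$$\mathcal E_{t+1}-\mathcal E_t\le\theta\big(-e_t+\beta r^2\|h(y_t)\|_1\big)+4\epsilon\le-\tfrac12\theta e_t+2\theta\beta r^2\rho+4\epsilon.$$

Finally, $\mathcal E_0=F(0)$, and taking $z=y^*$ in $V_t$ gives $\mathcal E_t\ge F(y^*)-\beta\|y^*\|_A^2-2\beta r^2\rho$. Sum over $0\le t<\lceil8/\theta\rceil$ and return the iterate with the smallest value of $F$. □

The full method repeatedly halves a bound $\gamma$ on the marginal error. Choose an integer $m=O(\log(R/\delta))$ with $4(m+1)R\,2^{-m}\le\delta/48$, and put $r_k=4(m+1)R\,2^{-k}$.

> **Algorithm 2** Matrix-free SPLR
>
> **Input:** an integer $q$. Set $x=0$ and $\gamma=2$. While $\gamma>\delta$:
>
> 1. Apply a Sinkhorn sweep to $x$, obtaining $x^0$.
> 2. Build $S$ and $A$ for $H=\nabla^2f(x^0)$ by Theorem 3.2. Put $\gamma'=\gamma/(4m+4)$.
> 3. For $k=0,\dots,m-1$, apply Theorem 3.4 to $F_k(y)=f(y)+\gamma'\sum_{l=0}^k\|y-x^l\|_\infty$, with center $x^k$ and radius $r_k$, obtaining $x^{k+1}$. Solve the subproblems by Theorem 3.3.
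> 4. Set $x=x^m$ and halve $\gamma$.
>
> **Output:** $x$.

*Proof of Theorem 1.1(a).* Reading $K$ takes $n$ queries, so assume $R\le n$. Consider one pass of the loop, with $\|\nabla f(x^0)\|_1\le\gamma$. This holds in the first pass because $T(x^0)$ has mass one. With $F_{-1}=f$, we prove by induction that

$$F_{k-1}(x^k)\le\min F_{k-1}+\gamma'r_k,\qquad F_{k-1}(x^k)\le f(x^0),\qquad\|x^k-x^0\|_\infty\le2(r_0-r_k).\tag{11}$$

For $k=0$ this follows from (1), since $\gamma'r_0=\gamma R$.

Assume (11). Write $r=r_k$, and let $y^*$ minimize the coercive function $F_k$. From $F_k(y^*)\le F_k(x^k)=F_{k-1}(x^k)\le F_{k-1}(y^*)+\gamma'r$ we obtain

$$\|y^*-x^k\|_\infty\le r,\qquad F_k(x^k)-F_k(y^*)\le\gamma'r.\tag{12}$$

The box of radius $r$ about $x^k$ lies within $2r_0$ of $x^0$, and $F_k(y^*)\le f(x^0)$. So $\mathcal D(y)\le F_k(y)-F_k(y^*)+\rho$ on this box, with $\rho=2\gamma r_0$.

We next bound $\|x^k-y^*\|_H$. Put $\sigma_e=\log(T_e(x^k)/T_e(y^*))$, so that $|\sigma_e|\le2r$. Let $\mathcal D_e\ge0$ be the term of $\mathcal D$ belonging to $e$. Then

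$$p_e\sigma_e=T_e(x^k)-T_e(y^*)-\mathcal D_e(x^k)+\mathcal D_e(y^*).$$

Optimality of $y^*$ gives $\sum_eT_e(y^*)(e^{\sigma_e}-1-\sigma_e)\le F_k(x^k)-F_k(y^*)$. Multiply the displayed identity by $\sigma_e$, sum over $e$, and use $\sigma(e^\sigma-1)\le(2+|\sigma|)(e^\sigma-1-\sigma)$. This gives

$$\|x^k-y^*\|_H^2\le(2+2r)\gamma'r+2r\big(\mathcal D(x^k)+\mathcal D(y^*)\big)=O(\gamma r_0r).$$

By (3) and $\lambda Nr^2\le\gamma r_0r$, it follows that

$$\|x^k-y^*\|_A^2\le\chi\gamma r_0r,\qquad\chi=O^*(n/q^2).\tag{13}$$

In Theorem 3.4, take $\theta^{-2}$ to be a large constant times $m(\chi r_0+r_0^2)$, and take $\epsilon$ to be a small constant times $\theta\gamma'r$. Then $F_k(x^{k+1})-F_k(y^*)\le\gamma'r/2$. The other two parts of (11) are immediate, so the induction is complete.

The minimizer $y^*$ of $F_m$ satisfies $\|\nabla f(y^*)\|_1\le(m+1)\gamma'=\gamma/4$. By (12), the entries of $T(x^m)$ and $T(y^*)$ agree up to factors $e^{\pm2r_m}$. Since $T(y^*)$ has mass at most $3/2$,

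$$\|\nabla f(x^m)\|_1\le\gamma/4+12r_m\le\gamma/2.$$

There are $O(\log(1/\delta))$ passes. By Theorems 3.2–3.4, each costs

$$O^*\big(q+R+\sqrt{\chi R}\big)=O^*\big(q+R+\sqrt{nR}/q\big)$$

queries. Taking $q=\lfloor(nR)^{1/4}\rfloor$ gives $O^*(R+(nR)^{1/4})$.

Alternatively, use the explicit matrix $A=2\,\mathrm{diag}(H)\succeq H$ in step 2. The subproblems then need no queries. Since $\mathrm{tr}A=4$, the inequality in (13) holds with $\chi=4/\delta$. This gives $O^*(R+\sqrt{R/\delta})$. □

## 4. Lower Bounds

Throughout this section the marginals are uniform, $\delta\le1/10$, and $R\ge C_0\log n$ for a sufficiently large $C_0\ge24$.

The basic hard instance is a cycle with a twist. For an integer $L$ with $R\le L\le n$, define $Z^0\in\mathbb R^{L\times L}$ by

$$Z^0_{ss'}=1\ \text{ for }|s-s'|\le1,\qquad Z^0_{L1}=e^{R/8},\qquad Z^0_{1L}=e^{-R/8},$$

with all other entries zero. Put $Z=e^{-R/4}(Z^0+e^{-R/2}\mathbf 1\mathbf 1^T)$. Its entries lie in $[e^{-R},1]$. An accurate scaling of $Z$ must spread the twist around the whole cycle.

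**Lemma 4.1.** *If $U,V\in\mathbb R^L$ are positive and each is constant on $L/4<s\le3L/4$, then $T=\mathrm{diag}(U)Z\,\mathrm{diag}(V)$ has marginal error at least $c_0R/L^2$, for an absolute constant $c_0>0$.*

*Proof.* Let $\tau=R/(8L)\le1/8$, and consider the scaling

$$T^\circ_{ss'}=\frac{e^{R/4}Z_{ss'}e^{\tau(s'-s)}}{L(1+2\cosh\tau)}.$$

The part coming from $Z^0$ is circulant and has uniform marginals. The rest has mass at most $Le^{-3R/8}/3$. So $T^\circ$ has error at most $L^{-8}$.

Let $\xi$ be the error of $T$. Since $R\le L$, we may assume $\xi\le1/(2L)$. All row and column sums then lie in $[\frac1{2L},\frac3{2L}]$, so $U_s/U_{s'}\le3e^R$ and $V_s/V_{s'}\le3e^R$. Hence all entries of $T$, like those of $T^\circ$, have logarithms of size $O(R)$. We can therefore write $\log(T_{ss'}/T^\circ_{ss'})=\alpha_s+\alpha'_{s'}$ with $\|\alpha\|_\infty,\|\alpha'\|_\infty=O(R)$. It follows that

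$$4\sum\big(\sqrt T-\sqrt{T^\circ}\big)^2\le\sum(T-T^\circ)\log\frac T{T^\circ}\le O(R)\,(\xi+L^{-8}).$$

For at least $L/4$ indices $s$ we have $T_{s,s+1}=T_{s+1,s}$, whereas $\sqrt{T^\circ_{s,s+1}}-\sqrt{T^\circ_{s+1,s}}\ge\tau/(2\sqrt L)$. So the left side is at least $\tau^2/8$. The claim follows because $L\ge C_0$ is large. □

An algorithm can learn $Z$ itself quickly. We therefore replace each of its indices by a hidden layer of the $n$ indices.

**Theorem 4.2.** *If $R\le L\le n$ and $\delta+2L^2/n<c_0R/L^2$, then $Q(n,\eta,\delta)\ge\lfloor L/4\rfloor$.*

*Proof.* Suppose that an algorithm makes $\lfloor L/4\rfloor-1$ queries, and treat its output as one more query. We construct nonnegative vectors $\pi_1,\dots,\pi_L$ and $\pi'_1,\dots,\pi'_L$ in $\mathbb R^n$, each of sum $n/L$, with $\sum_s\pi_s=\sum_s\pi_s'=\mathbf 1$. The kernel is

$$K=\sum_{s,s'}Z_{ss'}\,\pi_s{\pi'_{s'}}^T.$$

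Its entries are convex combinations of entries of $Z$, so it is admissible.

When query $(u_t,v_t)$ arrives, we fix layers $t$ and $L+1-t$ on both sides. After the output we fix all remaining layers. A row layer is fixed as follows. Let $\bar\pi$ be $\mathbf 1$ minus the row layers already fixed, let $k$ be the number not yet fixed, and put $u_0=\mathbf 1$. Choose a vertex of the polytope

$$\big\{\pi:\ 0\le\pi\le\bar\pi,\quad\langle\pi,u_l\rangle=\langle\bar\pi,u_l\rangle/k\ \text{ for }0\le l\le t\big\}.$$

This polytope contains $\bar\pi/k$. At a vertex, at most $t+1$ coordinates lie strictly between their bounds. Column layers are fixed in the same way, using the $v_l$.

By construction, $\langle\pi_s,u_t\rangle$ has the same value for all $t\le s\le L+1-t$, and that value is known at time $t$. The same holds for $\langle\pi_s',v_t\rangle$. In

$$Kv_t=\sum_s\pi_s\sum_{s'}Z_{ss'}\langle\pi'_{s'},v_t\rangle,$$

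all layers with $t<s<L+1-t$ therefore have the same coefficient, and their sum is known. So $Kv_t$ is determined at time $t$, and likewise $K^Tu_t$. We return these answers, which are consistent with the final kernel.

Let $(u,v)$ be the output, and aggregate its plan into $\bar T_{ss'}=\langle\pi_s,u\rangle Z_{ss'}\langle\pi'_{s'},v\rangle$. By Lemma 4.1, $\bar T$ has error at least $c_0R/L^2$.

On the other hand, at most $L(L/4+1)\le L^2/2$ rows are split between layers, and the same holds for columns. An unsplit index contributes at most its own marginal error to the error of $\bar T$. A split index contributes at most its own error plus $2/n$. If the output had error at most $\delta$, then $\bar T$ would have error at most $\delta+2L^2/n$, a contradiction. □

Call a method *label-blind* if any two rows that have had equal entries in all earlier queries and answers receive equal entries in the next query or output, and likewise for columns. Started at $x=0$, Sinkhorn and accelerated gradient descent on $f$ are label-blind. So are BFGS, L-BFGS and Newton–CG with scalar or Jacobi scaling.

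**Corollary 4.3.** *If $R\le n$ and $\delta<c_0R/n^2$, every label-blind method needs at least $\lfloor n/4\rfloor$ queries.*

*Proof.* Take $K=Z$ with $L=n$. By induction, both vectors of query $t$ are constant on $t\le s\le n+1-t$. Apply Lemma 4.1 to the output. □

The remaining term of $\Lambda$ comes from a simpler adversary, which runs Gaussian elimination on the queries.

**Lemma 4.4.** *$Q(n,\eta,\delta)\ge\min\{n/4,\ R/(8\log n)\}$.*

*Proof.* Suppose that $q\le\min\{n/4,R/(8\log n)\}$ queries suffice, and let $\alpha=1/(12n^2)$. Start with $K=0$, index sets $\mathcal I=\mathcal J=\{1,\dots,n\}$, and vectors $l_i=\mathbf e_i$ and $r_j=\mathbf e_j$.

On query $t$, choose $i_t\in\mathcal I$ maximizing $|\langle l_i,u_t\rangle|$ and $j_t\in\mathcal J$ maximizing $|\langle r_j,v_t\rangle|$. Add $\alpha^tl_ir_j^T$ to $K$ for each $(i,j)\in\mathcal I\times\mathcal J$ with $i=i_t$ or $j=j_t$. Answer with the current $K$, and remove $i_t$ from $\mathcal I$ and $j_t$ from $\mathcal J$. Then make each remaining $l_i$ orthogonal to $u_t$ by subtracting a multiple of $l_{i_t}$, with coefficient in $[-1,1]$. Treat the $r_j$ likewise.

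In a final step $q+1$, add $y\alpha^{q+1}l_ir_j^T$ for all remaining pairs, where $y\in\{1,\frac14\}$. By orthogonality, no addition changes an earlier answer.

At step $t$, the vector $l_i$ is $\mathbf e_i$ plus a vector supported on earlier pivots, with entry at most $2^{t-s}$ in absolute value at $i_s$. The same holds for $r_j$. Given $(i,j)$, let $s$ be the first step at which $i$ or $j$ is a pivot. Earlier steps add nothing to $K_{ij}$, step $s$ adds $\alpha^s$, and later steps change it by at most $\sum_{t>s}n^24^{t-s}\alpha^t\le\alpha^s/2$. If there is no such step, $K_{ij}=y\alpha^{q+1}$. Thus both kernels have entries in $[\alpha^{q+1}/4,1]\subset[e^{-R},1]$.

The algorithm gives the same output for both kernels. A plan with error at most $1/10$ places mass between $0.4$ and $1.1$ on the final block $\mathcal I\times\mathcal J$. But the two plans differ by a factor of four on that block, a contradiction. □

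*Proof of Theorem 1.1(b).* Let $L=\lfloor c_1\min\{\sqrt{R/\delta},(nR)^{1/4}\}\rfloor$ for a small constant $c_1>0$. If $L<R$, then $\Lambda=O(\min\{n,R\})$ and Lemma 4.4 applies. If $L\ge R$, then $L\le n$ and $\Lambda=O(L)$, and Theorem 4.2 applies. □

## 5. Conclusion

For $\eta\le1/(C_0\log n)$, we have determined the deterministic query complexity of entropic OT in all three parameters, up to a factor $n^{o(1)}\log^{O(1)}(1/\delta)$. A sparse-plus-low-rank Hessian model attains it. At high accuracy, label-blind methods such as L-BFGS can be worse by a factor $n^{3/4-o(1)}$.

These results count exact kernel products. We have not bounded the work between products or studied rounding errors, and we make no claim of practical speed. The lower bounds are not claimed for randomized algorithms.

## A. Technical Lemmas

**Lemma A.1.** *In the notation of the proof of Theorem 3.1, for every vector $x$ and every vertex set $X$:*

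*(a) $\sum_{i,k}\mu_iP_{ik}(x_i-x_k)^2\le t\,x^T\mathcal L(w)x$.*

*(b) $\sum_{i,j}w_{ij}\sum_{k\in X}|P_{ik}-P_{jk}|\le\omega(X)\sqrt{8\log N/t}$.*

*Proof.* The matrix $W$ is self-adjoint in $\ell_2(\mu)$, with spectrum in $[0,1]$. So the left side of (a) equals

$$2\langle x,(I-P)x\rangle_\mu\le2t\langle x,(I-W)x\rangle_\mu=t\,x^T\mathcal L(w)x.$$

For (b), let $g\ge0$ satisfy $\sum_i\mu_ig_i=1$, and put $\mathrm{Ent}(g)=\sum_i\mu_ig_i\log g_i\ge0$. The relative entropy of the distribution $\mu_iW_{ij}g_j$ with respect to $\mu_iW_{ij}(Wg)_i$ is $\mathrm{Ent}(g)-\mathrm{Ent}(Wg)$. Their $\ell_1$ distance is

$$\tfrac12\sum_{i,j}w_{ij}\big(|g_i-(Wg)_i|+|g_j-(Wg)_i|\big)\ge\tfrac12\sum_{i,j}w_{ij}|g_i-g_j|.$$

Pinsker's inequality gives $\sum_{i,j}w_{ij}|g_i-g_j|\le\sqrt{8(\mathrm{Ent}(g)-\mathrm{Ent}(Wg))}$.

Apply this to $g=W^r\mathbf e_k/\mu_k$ and average over $0\le r<t$. The entropies telescope, so

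$$\sum_{i,j}w_{ij}|P_{ik}-P_{jk}|\le\mu_k\sqrt{8\log(1/\mu_k)/t}.$$

Sum over $k\in X$, using Cauchy–Schwarz and $\mu_k\log(1/\mu_k)\le(\mu_k+1/N)\log N$. □

**Lemma A.2.** *Let $0<\zeta\le1/3$ and $1\le q\le N$. There is a family $\Sigma$ of $O(\zeta^{-2}\log N)$ vectors in $\{\pm1\}^N$ such that*

$$\kappa_{kl}:=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\sigma_k\sigma_l\in[-\zeta,\zeta]\qquad(k\ne l).$$

*There is also a map $\mathrm{Dec}:\mathbb R^N_{\ge0}\to\mathbb R^N_{\ge0}$ that depends on only $q(\zeta^{-1}\log N)^{O(1)}$ fixed linear functionals, has at most that many nonzero outputs, and satisfies*

$$\mathrm{Dec}(\nu)\le\nu,\qquad\|\mathrm{Dec}(\nu)\|_1\ge\mathrm{top}_q(\nu)-\zeta\|\nu\|_1,\qquad\|\mathrm{Dec}(\nu)-\mathrm{Dec}(\nu')\|_1\le6\|\nu-\nu'\|_1.$$

*Proof.* Random signs give $\Sigma$, by Hoeffding's inequality and a union bound.

Let $\xi=\zeta/12$ and $m=\lceil2\xi^{-1}\log_2N\rceil$. Choose maps $\mathsf h_1,\dots,\mathsf h_m$ from $\{1,\dots,N\}$ to $\lceil16q/\xi\rceil$ buckets such that

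$$\sum_a|\mathsf h_a(I)|\ge(1-\xi)m|I|\qquad\text{whenever }|I|\le2q.\tag{14}$$

Random maps work. For a fixed $I$, each of the $m|I|$ values repeats an earlier value of the same map with conditional probability at most $\xi/8$. So (14) fails for $I$ with probability at most $(e/8)^{\xi m|I|}\le N^{-2|I|}$, and a union bound applies.

Define

$$\mathrm{Dec}_a(\nu)_k=\Big(\sum_{l:\ \mathsf h_a(l)=\mathsf h_a(k)}(3\kappa_{kl}-2)\nu_l\Big)_+,\qquad\mathrm{Dec}=\frac1m\sum_a\mathrm{Dec}_a.$$

This depends only on the bucket sums of $\nu$ and of $\sigma\circ\nu$ for $\sigma\in\Sigma$. The coefficient $3\kappa_{kl}-2$ equals $1$ for $l=k$, and lies in $[-3,-1]$ otherwise. Hence $\mathrm{Dec}_a(\nu)\le\nu$, and each bucket has at most one positive output. For two inputs, at most two outputs in a bucket differ, each by at most three times the $\ell_1$ distance of the inputs on that bucket. This proves the Lipschitz bound.

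For the mass bound, relabel so that $\nu_1\ge\nu_2\ge\cdots$. Call a pair $(k,a)$ *late* if $\mathsf h_a(k)=\mathsf h_a(l)$ for some $l<k$ with $l\le q$. For every $r$, at most $3\xi mr$ late pairs have $k\le r$. For $r\le q$ this follows directly from (14). For $r>q$, cut $\{q+1,\dots,r\}$ into at most $r/q$ blocks of size at most $q$, and apply (14) to each block together with $\{1,\dots,q\}$. Summation by parts now gives

$$\sum_{(k,a)\text{ late}}\nu_k\le3\xi m\|\nu\|_1.$$

In a bucket that meets $\{1,\dots,q\}$, every element except the first is late. The output at the first element is thus at least the bucket's share of $\mathrm{top}_q(\nu)$ minus four times its late mass. Summing over buckets and averaging over $a$ gives $\|\mathrm{Dec}(\nu)\|_1\ge\mathrm{top}_q(\nu)-12\xi\|\nu\|_1$. □
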